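\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{H}

\begin{document}

\title{Beating the square-root rate with\\ unbalanced constant-weight \(B_2\) codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of the i.i.d.\ difference \(X-Y\) is a standard tool for bounding the rate of \(B_2\) codes from above. We show that it also yields lower bounds. If a pmf on a finite set of integer vectors satisfies \(\Ent(X-Y)>\frac32\Ent(X)\), then there are \(B_2\) codes with that asymptotic composition and with rate strictly above the square-root rate \(\Ent(X)/2\). For binary codes of relative weight \(\alpha\in(0,1)\) we obtain an explicit rate that exceeds \(h(\alpha)/2\) for every \(\alpha\ne1/2\), and exceeds the rate of uniform random choice with deletion for every \(\alpha\). At \(\alpha=1/2\) it equals \(1/2\), so the unrestricted binary rate is not improved. The construction also beats uniform random choice for \(q\)-ary \(\bar2\)-separable codes, for every \(q\ge3\).

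We complement this with an upper bound that improves the best known one for small \(\alpha\). As \(\alpha\to0\), the two bounds place the optimal rate between \(\frac23h(\alpha)-0.613\alpha\) and \(\frac23h(\alpha)-0.306\alpha\). Finally, we show that an upper bound on the binary rate cannot be smaller than \(0.547\) if it remains valid when differences may repeat any fixed number of times.
\end{abstract}

\section{Introduction}

Let \(\Sigma\subset\mathbb Z^s\) be a finite alphabet, the main examples being \(\{0,1\}\) and \(\{0,\dots,q-1\}\). The rate of a family of codes \(C_n\subset\Sigma^n\) is \(\limsup_n\frac1n\log|C_n|\). Logarithms are binary unless a base is shown, \(\Ent\) is Shannon entropy, and \(h\) is the binary entropy function.

\begin{definition}
A code \(C\) is a \(B_2\) code, or a Sidon set, if for \(a,b,c,d\in C\) the equation \(a+b=c+d\) over the integers implies \(\{a,b\}=\{c,d\}\). It is \(g\)-thin if no nonzero vector has more than \(g\) representations as a difference of two codewords. Thus the \(B_2\) codes are the \(1\)-thin codes.
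\end{definition}

We write \(r(\alpha)\) for the best rate of binary \(B_2\) codes of weight \(\lfloor\alpha n\rfloor\), and \(r_g(\alpha)\) for the same quantity for \(g\)-thin codes. Complementing all words exchanges \(\alpha\) and \(1-\alpha\), so we take \(0<\alpha\le1/2\).

For unrestricted binary codes, Lindstr\"om \cite{Lindstrom69} attained rate \(1/2\), and Cohen, Litsyn, and Z\'emor \cite{CLZ} proved the upper bound \(0.5753\). The study of \(r(\alpha)\) was begun by Sima, Li, Shomorony, and Milenkovic \cite{Sima}, who gave upper bounds and a construction of rate about \(\frac\alpha2\log\frac1\alpha\). The best upper bound we know of is that of Della Fiore \cite{DF}, whose paper prompted the present one.

Two general methods do better than the construction in \cite{Sima}. First, by a theorem of Koml\'os, Sulyok, and Szemer\'edi \cite{KSS}, any \(N\) integers contain a Sidon set whose size is of order at least \(\sqrt N\). Reading words in base \(3\), one gets \(r(\alpha)\ge h(\alpha)/2\), which we call the square-root rate. Second, one can choose words uniformly at random and delete a word from every solution of \(a+b=c+d\); see \cite{Gu} for unrestricted codes. This beats the square-root rate for small \(\alpha\), but not once \(\alpha\) exceeds roughly \(0.22\), and it gives only \(0.471\ldots\) at \(\alpha=1/2\). It is therefore natural to ask for which weights the square-root rate is the true one.

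We show that it is not the true rate for any \(\alpha\ne1/2\). The reason lies in the quantity \(\Ent(X-Y)\), with \(X,Y\) i.i.d., on which the entropy upper bounds of \cite{DFD,DF} rest. For any composition, the square-root rate can be exceeded as soon as
\begin{equation}\label{eq:criterion}
\Ent(X-Y)>\tfrac32\Ent(X).
\end{equation}
A fair bit gives equality here, and every biased nonconstant bit gives strict inequality.

Our codes are obtained by mapping the words to a finite group and keeping those that land in a dense Sidon set. This idea underlies \cite{KSS,Abbott}, where the map is essentially injective. We use a group exponentially smaller than the set of words, so that the Sidon set in it has larger density. The preimage is then no longer Sidon, but every violation contains two words with the same image, and \eqref{eq:criterion} makes it affordable to delete them. The exponent \(3/2\) has a precedent in the work of Kohayakawa, Lee, R\"odl, and Samotij \cite{KLRS}: for \(0<a\le1\), the largest Sidon subset of a random set of \(N^a\) integers in \([1,N]\) has size \(N^{a/2+o(1)}\) exactly when \(a\ge2/3\).

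Our remaining results concern upper bounds. We prove an Elias-type bound which, together with the construction, gives
\[
\tfrac23h(\alpha)-\tfrac23h(\tfrac13)\,\alpha+o(\alpha)\le r(\alpha)\le\tfrac23h(\alpha)-\tfrac13h(\tfrac13)\,\alpha+o(\alpha)\qquad(\alpha\to0).
\]
The factor \(2/3\) is the one found by Frankl and F\"uredi \cite{FF} for union-free families of fixed weight, and it could also be deduced from random choice and \cite{DF}. Both linear terms improve on what those methods give. We also use thin codes to show how far the counting of differences, the only use of the \(B_2\) property in \cite{CLZ,DF}, can possibly go.

Section~II contains the construction, and Section~III analyzes it for an arbitrary composition. Section~IV specializes the result to constant-weight codes and to separable codes. Section~V treats upper bounds and thin codes, and Section~VI compares all the bounds, asymptotically and numerically.

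\section{Sidon subsets from random affine maps}
\label{sec:hash}

Let \(p\) be an odd prime and consider the parabola of Erd\H os and Tur\'an \cite{ET},
\[
S=\{(y,y^2):y\in\mathbb F_p\}\subset\mathbb F_p^2 .
\]
It is a Sidon set, because \(y_1+y_2\) and \(y_1^2+y_2^2\) determine \(y_1y_2\), and hence the pair \(\{y_1,y_2\}\). For a finite set \(\Omega\subset\mathbb Z^N\) put
\[
m(a,c)=|\{d\in\Omega:c+d-a\in\Omega\}|,\qquad a,c\in\Omega .
\]
This is the number of representations of \(a-c\) as a difference in \(\Omega\).

\begin{lemma}\label{lem:hash}
Suppose that any three distinct points of \(\Omega\) are affinely independent modulo \(p\). Then \(\Omega\) contains a Sidon set of size at least
\[
\frac1p\sum_{a\in\Omega}\Bigl(1-\frac1{p^2}\sum_{c\in\Omega\setminus\{a\}}\min\Bigl\{1,\frac{m(a,c)}p\Bigr\}\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let \(\phi(x)=Lx+z\), where \(L\in\mathbb F_p^{2\times N}\) and \(z\in\mathbb F_p^2\) are independent and uniform. By hypothesis, the images of up to three distinct points of \(\Omega\) are independent and uniform. The set \(A=\{x\in\Omega:\phi(x)\in S\}\) therefore has expected size \(|\Omega|/p\).

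Call \(a\in A\) \emph{bad} if there are \(c,d\in A\) such that \(a,c,d\) are distinct, \(c+d-a\in\Omega\), and \(\phi(c)=\phi(a)\). Fix \(a\ne c\). The event \(\phi(a)=\phi(c)\in S\) has probability \(p^{-3}\). Given this event, each \(d\in\Omega\setminus\{a,c\}\) lies in \(A\) with probability \(1/p\), so a suitable \(d\) exists with probability at most \(\min\{1,m(a,c)/p\}\). Hence the expected number of bad points is at most
\[
p^{-3}\sum_{a\ne c}\min\{1,m(a,c)/p\},
\]
and for some \(\phi\) the points of \(A\) that are not bad are as many as claimed.

It remains to see that these points form a Sidon set. Let \(a+b=c+d\) in \(A\), with \(\{a,b\}\ne\{c,d\}\). Then \(a\notin\{c,d\}\). Also \(c\ne d\), since otherwise \(a,c,b\) would be three distinct collinear points. As \(\phi\) is affine, \(\phi(a)+\phi(b)=\phi(c)+\phi(d)\). The Sidon property of \(S\) gives \(\phi(a)=\phi(c)\) or \(\phi(a)=\phi(d)\), and in both cases \(a\) is bad.
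\end{IEEEproof}

If the minimum is replaced by \(m(a,c)/p\), the lemma reduces to the estimate for random choice with density \(1/p\). The gain comes from the other term. A pair \((a,c)\) with a popular difference costs at most one deletion, however many violations it belongs to.

\section{Lower bounds via the entropy of the difference}
\label{sec:entropy}

\subsection{Codes of a given composition}

Let \(P\) be a pmf on \(\Sigma\).

\begin{definition}
A triple \((X,Y,Z)\) of random variables is \emph{admissible} for \(P\) if each of \(X\), \(Y\), \(Z\), and \(Y+Z-X\) has law \(P\). We set
\begin{equation}\label{eq:gamma}
\gamma(P)=\max\ \min\Bigl\{\tfrac12\Ent(Y\mid X),\ \tfrac13\Ent(Y,Z\mid X)\Bigr\},
\end{equation}
the maximum being over all admissible triples.
\end{definition}

The admissible laws form a nonempty compact set, so the maximum is attained. If \(P_n\to P\), every limit point of laws admissible for \(P_n\) is admissible for \(P\). Consequently \(\limsup_n\gamma(P_n)\le\gamma(P)\).

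Let \(P_n\to P\) be compositions of words of length \(n\), and let \(\Omega\subset\Sigma^n\subset\mathbb Z^{sn}\) be the set of all words of composition \(P_n\). Then \(|\Omega|=2^{n\Ent(P)+o(n)}\). Fix \(\varepsilon>0\) and, by Bertrand's postulate, choose a prime \(p\) with
\[
2^{n(\gamma(P)+\varepsilon)}\le p\le4\cdot2^{n(\gamma(P)+\varepsilon)} .
\]

We first check the hypothesis of Lemma~\ref{lem:hash}. All words in \(\Omega\) have the same Euclidean norm, and a line meets a sphere in at most two points. So for distinct \(a,c,d\in\Omega\), the matrix with rows \(c-a\) and \(d-a\) has a nonzero \(2\times2\) minor. This minor is bounded in terms of \(\Sigma\) alone, and therefore it is nonzero modulo \(p\) for large \(n\).

Now fix \(a\in\Omega\). Classify the pairs \((c,d)\in\Omega^2\) with \(c+d-a\in\Omega\) by the joint type of \((a,c,d)\). There are at most \((n+1)^{|\Sigma|^3}\) types, and each is the law of a triple \((X,Y,Z)\) admissible for \(P_n\). For a given type there are at most \(2^{n\Ent(Y\mid X)}\) choices of \(c\), and for each of them at most \(2^{n\Ent(Z\mid X,Y)}\) choices of \(d\) \cite[Ch.~2]{CK}. Since \(t\mapsto\min\{1,t\}\) is subadditive on \([0,\infty)\),
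\begin{equation}\label{eq:types}
\frac1{p^2}\sum_{c\ne a}\min\Bigl\{1,\frac{m(a,c)}p\Bigr\}
\le\sum_{\text{types}}\min\Bigl\{\frac{2^{n\Ent(Y\mid X)}}{p^2},\frac{2^{n\Ent(Y,Z\mid X)}}{p^3}\Bigr\}.
\end{equation}
By \eqref{eq:gamma}, every type satisfies \(\Ent(Y\mid X)\le2\gamma(P_n)\) or \(\Ent(Y,Z\mid X)\le3\gamma(P_n)\). For large \(n\) we have \(\gamma(P_n)\le\gamma(P)+\varepsilon/2\), so each term on the right of \eqref{eq:types} is at most \(2^{-n\varepsilon}\). The sum tends to zero, and Lemma~\ref{lem:hash} produces a \(B_2\) code of size \((1-o(1))|\Omega|/p\). As \(\varepsilon\) is arbitrary, we have proved the following.

\begin{theorem}\label{thm:general}
Let \(P\) be a pmf on a finite set \(\Sigma\subset\mathbb Z^s\), and let \(P_n\to P\) be compositions of words of length \(n\). There are \(B_2\) codes \(C_n\) of composition \(P_n\) with
\[
\liminf_{n\to\infty}\frac1n\log|C_n|\ge\Ent(P)-\gamma(P).
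\]
\end{theorem}

\subsection{When the square-root rate is exceeded}

\begin{proposition}\label{prop:criterion}
Let \(D\) be the difference of two independent random variables with law \(P\). Then \(\Ent(P)-\gamma(P)\ge\frac12\Ent(P)\), and the inequality is strict if and only if \(\Ent(D)>\frac32\Ent(P)\).
\end{proposition}

\begin{IEEEproof}
Since \(\Ent(Y\mid X)\le\Ent(P)\), we have \(\gamma(P)\le\frac12\Ent(P)\). Equality holds exactly when there is an admissible triple with \(X,Y\) independent and \(\Ent(Z\mid X,Y)\ge\frac12\Ent(P)\).

Take an admissible triple with \(X,Y\) independent, and put \(W=Y+Z-X\). Then \(D=X-Y=Z-W\), so
\[
\Ent(Z\mid X,Y)\le\Ent(Z\mid D)=\Ent(Z,W)-\Ent(D)\le2\Ent(P)-\Ent(D).
\]
Both inequalities are equalities when \((Z,W)\) is a conditionally independent copy of \((X,Y)\) given \(D\), and this choice is admissible. Hence \(\gamma(P)=\frac12\Ent(P)\) if and only if \(2\Ent(P)-\Ent(D)\ge\frac12\Ent(P)\).
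\end{IEEEproof}

On a fixed alphabet, the condition holds whenever one symbol has probability \(1-\alpha\) with \(\alpha>0\) small enough. Indeed, \(\Ent(P)\sim\alpha\log\frac1\alpha\), while \(\Ent(D)\ge h(2\alpha+O(\alpha^2))\sim2\alpha\log\frac1\alpha\).

The last triple in the proof also shows that \(\Ent(P)-\gamma(P)\le\max\{\frac12\Ent(P),\frac13\Ent(D)\}\). On \(\{0,\dots,q-1\}\) one has \(\Ent(D)\le\log q+1-1/q\) by \cite{DFD}, and this is at most \(\frac32\log q\). So Theorem~\ref{thm:general} never exceeds the known rate \(\frac12\log q\) for unrestricted \(q\)-ary \(B_2\) codes.

\section{Improved lower bounds for constant-weight and separable codes}
\label{sec:cw}

\subsection{Binary constant-weight codes}

Put \(\bar\alpha=1-\alpha\), and for \(0\le\xi\le\alpha\) define
\[
\nu(\xi)=\alpha\,h\Bigl(\frac\xi\alpha\Bigr)+\bar\alpha\,h\Bigl(\frac\xi{\bar\alpha}\Bigr),
\qquad
\ell(\xi)=(1-2\xi)\,h\Bigl(\frac{\alpha-\xi}{1-2\xi}\Bigr),
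\]
with \(\ell(\alpha)=0\). Let \(w=\lfloor\alpha n\rfloor\). Among the words of weight \(w\), each word has \(N_k\) others at distance \(2k>0\), and each difference of such a pair has \(L_k\) representations, where
\begin{equation}\label{eq:NL}
N_k=\binom wk\binom{n-w}k=2^{n\nu(k/n)+o(n)},\qquad
L_k=\binom{n-2k}{w-k}=2^{n\ell(k/n)+o(n)},
\end{equation}
uniformly in \(k\le w\). Differentiation gives
\[
\nu'(\xi)=\log\frac{(\alpha-\xi)(\bar\alpha-\xi)}{\xi^2},\qquad
\ell'(\xi)=\log\frac{(\alpha-\xi)(\bar\alpha-\xi)}{(1-2\xi)^2}.
\]
Thus \(\nu\) increases strictly from \(0\) to \(h(\alpha)\) on \([0,\alpha\bar\alpha]\), and \(\ell\) decreases strictly from \(h(\alpha)\) to \(0\) on \([0,\alpha]\). The derivative of \(\nu+\ell\) has the sign of
\[
(\alpha-\xi)(\bar\alpha-\xi)-\xi(1-2\xi)=\alpha\bar\alpha-2\xi+3\xi^2 .
\]
So \(\nu+\ell\) increases up to the point \(\xi_0=\frac13(1-\sqrt{1-3\alpha\bar\alpha})<\alpha\bar\alpha\), and decreases strictly on \([\xi_0,\alpha]\).

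By \eqref{eq:NL}, each word takes part in \(2^{n(\nu+\ell)(\xi_0)+o(n)}\) solutions of \(a+b=c+d\). Uniform random choice with deletion therefore gives the rate
\[
R_{\mathrm{rc}}(\alpha)=h(\alpha)-\tfrac13\bigl(\nu(\xi_0)+\ell(\xi_0)\bigr).
\]

\begin{lemma}\label{lem:ineq}
For \(0<\alpha\le1/2\),
\[
\nu(\xi_0)<2\ell(\xi_0)
\qquad\text{and}\qquad
2\ell(\alpha\bar\alpha)\le2\sqrt{\alpha\bar\alpha}\;h(\alpha).
\]
\end{lemma}

\begin{IEEEproof}
We use the function
\[
G(x)=(1+x)\,h\Bigl(\frac1{1+x}\Bigr)=\log(1+x)+x\log\Bigl(1+\frac1x\Bigr),\qquad G(0)=0 .
\]
Since \(G'(x)=\log(1+1/x)\), it is increasing and strictly concave, and hence subadditive.

\smallskip\noindent
\emph{First inequality.}
Write \(\alpha-\xi_0=\xi_0(1+\theta)\) and \(\bar\alpha-\xi_0=\xi_0(1+\theta')\), so that \(-1<\theta\le\theta'\). The equation for \(\xi_0\) reads \((1+\theta)(1+\theta')=2+\theta+\theta'\), that is, \(\theta\theta'=1\). Thus \(0<\theta\le1\le\theta'\). Moreover
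\[
\frac{\alpha-\xi_0}{1-2\xi_0}=\frac1{1+\theta'}=1-\frac1{1+\theta},
\]
and substitution gives
\[
\nu(\xi_0)=\xi_0\bigl(G(1+\theta)+G(1+\theta')\bigr),\qquad
\ell(\xi_0)=\xi_0\bigl(G(\theta)+G(\theta')\bigr).
\]
By strict concavity, \(G(1+\theta)-G(\theta)<G(1)\) and \(G(1+\theta')-G(\theta')\le G(2)-G(1)\). Adding these,
\[
\nu(\xi_0)-\ell(\xi_0)<\xi_0G(2)\le\xi_0G(\theta+\theta')\le\ell(\xi_0).
\]

\smallskip\noindent
\emph{Second inequality.}
The function \(f(x)=2xG'(x)-G(x)=x\log(1+1/x)-\log(1+x)\) vanishes at \(0\) and at \(1\). It is concave in between, because \(f''(x)\ln2=(x-1)/(x(1+x)^2)\). So \(f\ge0\) on \([0,1]\), which means that \(G(x)/\sqrt x\) is nondecreasing on \((0,1]\). In particular \(G(x^2)\le\sqrt x\,G(x)\) there. For \(x=\alpha/\bar\alpha\) we have \(h(\alpha)=G(x)/(1+x)\), and
\[
\ell(\alpha\bar\alpha)=\frac{G(x^2)}{(1+x)^2}\le\frac{\sqrt x}{1+x}\,h(\alpha)=\sqrt{\alpha\bar\alpha}\;h(\alpha).
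\]
\end{IEEEproof}

The function \(\nu-2\ell\) is strictly increasing on \([0,\alpha\bar\alpha]\), and \(\nu(\alpha\bar\alpha)=h(\alpha)\). By Lemma~\ref{lem:ineq} it has a unique zero \(\xi^*\) in this interval, and
\begin{equation}\label{eq:xistar}
\xi_0<\xi^*\le\alpha\bar\alpha,\qquad\text{with }\xi^*<\alpha\bar\alpha\text{ if }\alpha<1/2 .
\end{equation}

Let \(P\) be the Bernoulli law with mean \(\alpha\), let \((X,Y,Z)\) be admissible, and put \(\xi=\mathbb P(X=1,Y=0)=\mathbb P(X=0,Y=1)\). Then \(\Ent(Y\mid X)=\nu(\xi)\). If \(X\ne Y\), the condition \(Y+Z-X\in\{0,1\}\) forces \(Z=X\). Hence \(\mathbb P(Z=1,X=Y)=\alpha-\xi\), and
\[
\Ent(Z\mid X,Y)\le(1-2\xi)\Ent(Z\mid X=Y)=\ell(\xi).
\]
For \(\xi\le\xi^*\) we have \(\frac12\nu(\xi)\le\frac12\nu(\xi^*)=\ell(\xi^*)\). For \(\xi\ge\xi^*\), \eqref{eq:xistar} gives \(\frac13(\nu+\ell)(\xi)\le\frac13(\nu+\ell)(\xi^*)=\ell(\xi^*)\). It follows that \(\gamma(P)\le\ell(\xi^*)\).

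Finally, \eqref{eq:xistar} shows that \(\ell(\xi^*)=\frac12\nu(\xi^*)<\frac12h(\alpha)\) when \(\alpha<1/2\), and that \(\ell(\xi^*)<\frac13(\nu+\ell)(\xi_0)\) in all cases. Theorem~\ref{thm:general} now gives our main result.

\begin{theorem}\label{thm:main}
Let \(0<\alpha\le1/2\), and let \(\xi^*\) be the unique solution of \(\nu(\xi)=2\ell(\xi)\) in \((0,\alpha\bar\alpha]\). Then
\[
r(\alpha)\ge R^*(\alpha):=h(\alpha)-\ell(\xi^*).
\]
Moreover, \(R^*(\alpha)>h(\alpha)/2\) for every \(\alpha<1/2\), and \(R^*(\alpha)>R_{\mathrm{rc}}(\alpha)\) for every \(\alpha\le1/2\).
\end{theorem}

At \(\alpha=1/2\) we get \(\xi^*=1/4\) and \(R^*=1/2\). Whether \(r(1/2)=1/2\) is not decided here.

\subsection{Separable codes}

A \(q\)-ary code is \(\bar2\)-separable if any two codewords \(x,y\), possibly equal, are determined up to order by the sets \(\{x_i,y_i\}\), \(1\le i\le n\). After replacing the symbols by the unit vectors of \(\mathbb Z^q\), this is exactly the \(B_2\) property. For these codes we measure the rate in base \(q\), and write \(h_q(\delta)=(h(\delta)+\delta\log(q-1))/\log q\).

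Let \(q\ge3\), let \(P\) be uniform on the unit vectors, and take an admissible triple with \(\mathbb P(X\ne Y)=\delta\). Fano's inequality gives \(\Ent(Y\mid X)\le h_q(\delta)\log q\). As before, \(X\ne Y\) forces \(Z=X\), so \(\Ent(Z\mid X,Y)\le(1-\delta)\log q\).

The function \(h_q(\delta)-2(1-\delta)\) increases on \([0,1-1/q]\). It is negative at \(1/2\) and positive at \(1-1/q\), so it has a unique zero \(\delta_q\) between them. The strictly concave function \(h_q(\delta)+1-\delta\) attains its maximum \(\log_q(2q-1)\) at \(\delta=\frac{q-1}{2q-1}<\delta_q\). We bound the first term in \eqref{eq:gamma} when \(\delta\le\delta_q\), and the second when \(\delta\ge\delta_q\). This gives \(\gamma(P)\le(1-\delta_q)\log q\), and also \(3(1-\delta_q)<\log_q(2q-1)\). Theorem~\ref{thm:general} thus yields the following.

\begin{theorem}\label{thm:sep}
For every \(q\ge3\) there are \(q\)-ary \(\bar2\)-separable codes of rate at least \(\delta_q\), the unique solution of \(h_q(\delta)=2(1-\delta)\) in \((1/2,1-1/q)\). Moreover,
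\[
\delta_q>1-\tfrac13\log_q(2q-1).
\]
\end{theorem}

The right-hand side is the rate obtained from uniform random choice with deletion, the technique used for these codes in \cite{GaoGe,QWG}. For \(q=3\) the two sides are approximately \(0.521\) and \(0.512\).

\section{An Elias-type upper bound and the limit of difference counting}
\label{sec:upper}

In this section \(\Omega\) is the set of binary words of weight \(w=\lfloor\alpha n\rfloor\). We use one property of a \(g\)-thin code \(C\subset\Omega\). For \(k\ge1\), the ordered pairs of \(\Omega\) at distance \(2k\) fall into classes of size \(L_k\) according to their difference. Hence
\begin{equation}\label{eq:count}
\bigl|\{(x,x')\in C^2:d(x,x')=2k\}\bigr|\le\frac g{L_k}\,|\Omega|N_k .
\end{equation}
For \(g=1\) this is the count used in \cite{DF}. We combine it with the classical averaging arguments of Johnson and Elias \cite[Ch.~17]{MS}, in place of linear programming.

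\subsection{The upper bound}

Fix \(0<\omega<\alpha\), and put
\[
\sigma=\frac{\alpha-\omega}{1-2\omega},\qquad v=\lfloor\sigma n\rfloor,\qquad i=\lfloor\omega v\rfloor,\qquad j=w-v+i .
\]
Then \(j=\omega(n-v)+O(1)\). Let \(\mathcal Y\) be the set of words of weight \(v\). Call \(x\in\Omega\) and \(y\in\mathcal Y\) adjacent if \(x\) has exactly \(i\) zeros on the support of \(y\), and therefore \(j\) ones off it. Each \(y\) is adjacent to
\[
V=\binom vi\binom{n-v}j=2^{nh(\omega)+o(n)}
\]
words. Let \(C_y\) be the set of codewords adjacent to \(y\), and put \(\pi=|C|/|\Omega|\). By symmetry, the average of \(|C_y|\) over \(\mathcal Y\) is \(\pi V\).

Suppose that \(C_y\) is nonempty, and let \(f_t\) be the fraction of its words that have a one in position \(t\). The mean distance over all ordered pairs of \(C_y\), equal pairs included, is \(2\sum_tf_t(1-f_t)\). By concavity on each of the two blocks of positions, this is at most \(2K\), where
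\[
K=\Bigl\lceil i\Bigl(1-\frac iv\Bigr)+j\Bigl(1-\frac j{n-v}\Bigr)\Bigr\rceil=\omega(1-\omega)n+O(1).
\]
For large \(n\) we have \(K<w\). By Markov's inequality, a fraction at least \(1/(K+1)\ge1/n\) of the ordered pairs of \(C_y\) are at distance at most \(2K\).

Next fix \(1\le k\le K\), and count the triples \((y,x,x')\) with \(d(x,x')=2k\) and with \(x,x'\) both adjacent to \(y\). When \(x,x'\) range over \(\Omega\), there are at most \(|\mathcal Y|V^2\) of them. By symmetry, all pairs at distance \(2k\) occur equally often. So by \eqref{eq:count}, at most \(g|\mathcal Y|V^2/L_k\) of these triples have \(x,x'\in C\). Since \(L_k\) is nonincreasing in \(k\), adding the equal pairs gives
\begin{equation}\label{eq:triples}
\frac1n\sum_y|C_y|^2\le\sum_y|C_y|+\frac{gn|\mathcal Y|V^2}{L_K}.
\end{equation}
The Cauchy--Schwarz inequality gives \(\sum_y|C_y|^2\ge\pi V\sum_y|C_y|=|\mathcal Y|\pi^2V^2\). If \(\pi V\ge2n\), the first term on the right of \eqref{eq:triples} is at most half of the left side, and we obtain \(\pi^2\le2gn^2/L_K\). Otherwise \(\pi<2n/V\). Taking logarithms in the two cases, we arrive at the following bound.

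\begin{theorem}\label{thm:upper}
For every fixed \(g\ge1\) and all \(0<\omega<\alpha\le1/2\),
\[
r_g(\alpha)\le h(\alpha)-\min\Bigl\{h(\omega),\ \tfrac12\ell\bigl(\omega(1-\omega)\bigr)\Bigr\}.
\]
\end{theorem}

The first term in the minimum increases with \(\omega\) and the second decreases. They cross at a unique \(\omega\in(0,\alpha)\), and we denote the resulting bound by \(R_{\mathrm E}(\alpha)\).

\subsection{Thin codes}

The rate bounds of \cite{CLZ,DF}, like Theorem~\ref{thm:upper}, are unchanged if the number of available differences is multiplied by a constant \(g\). Lower bounds for thin codes therefore limit what such arguments can prove. Let \(\xi^\circ\) be the unique solution of
\[
\ell(\xi)=2\nu(\xi),\qquad0<\xi<\alpha\bar\alpha,
\]
which is the equation for \(\xi^*\) with \(\nu\) and \(\ell\) exchanged. Put \(R^\circ(\alpha)=h(\alpha)-\nu(\xi^\circ)\). This is the Gilbert--Varshamov rate for relative weight \(\alpha\) and relative distance \(2\xi^\circ\).

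\begin{proposition}\label{prop:thin}
For \(0<\alpha\le1/2\) and \(g\ge1\),
\[
r_g(\alpha)\ge R^\circ(\alpha)-\frac1{2g}.
\]
If \(r_g(\alpha)>R^\circ(\alpha)\) for some \(g\), then there are codes of relative weight \(\alpha\) and relative distance at least \(2\xi^\circ\) whose rate exceeds the Gilbert--Varshamov rate.
\end{proposition}

\begin{IEEEproof}
Fix \(\varepsilon>1/(2g)\), and keep each word of \(\Omega\) independently with probability \(\pi=2^{-n(\nu(\xi^\circ)+\varepsilon)}\). Delete a kept word \(a\) if there is another kept word \(c\) such that either \(d(a,c)\le2\xi^\circ n\), or \(a-c\) has \(g\) further representations by kept words. What remains is \(g\)-thin.

Distinct representations of a vector \(u\ne0\) use disjoint pairs of words, because \(x\), \(x-u\), and \(x-2u\) cannot all be binary. By \eqref{eq:NL} and the monotonicity of \(\nu\) and \(\ell\), a kept word is deleted with probability at most
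\[
\pi\sum_{1\le k\le\xi^\circ n}N_k+\pi\sum_{k>\xi^\circ n}N_k(\pi^2L_k)^g
\le2^{-n\varepsilon+o(n)}+2^{n(1-2g\varepsilon)+o(n)}=o(1).
\]
Letting \(\varepsilon\) decrease to \(1/(2g)\) proves the first claim.

For the second, \eqref{eq:count} bounds the number of pairs of distinct codewords at distance at most \(2\xi^\circ n\) by
\[
2^{n(h(\alpha)+\nu(\xi^\circ)-\ell(\xi^\circ))+o(n)}=2^{nR^\circ(\alpha)+o(n)}.
\]
In a code of rate larger than \(R^\circ(\alpha)\), deleting all words in such pairs leaves the rate unchanged.
\end{IEEEproof}

For \(\alpha=1/2\) we have \(\nu(\xi)=h(2\xi)\) and \(\ell(\xi)=1-2\xi\), which gives \(R^\circ(1/2)=0.5474\ldots\). So no argument that tolerates every fixed multiplicity of differences can lower the binary bound \(0.5753\) below \(0.547\).

\section{Small weights and comparison with known bounds}
\label{sec:compare}

\subsection{Asymptotic comparison}

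Let \(\alpha\to0\), and write \(\xi=y\alpha\). Uniformly in \(0\le y\le1\),
\[
\nu(\xi)=h(\xi)+\alpha h(y)+O(\alpha^2),\qquad
\ell(\xi)=h(\alpha-\xi)+O(\alpha^2),
\]
and \(h(\xi)+h(\alpha-\xi)=h(\alpha)+\alpha h(y)+O(\alpha^2)\). In particular
\begin{align}
\nu(\xi)+\ell(\xi)&=h(\alpha)+2\alpha h(y)+O(\alpha^2),\label{eq:sum1}\\
h(\xi)+\ell(\xi)&=h(\alpha)+\alpha h(y)+O(\alpha^2).\label{eq:sum2}
\end{align}
Moreover, both \(\nu(\xi)\) and \(h(\xi)\) equal \(yh(\alpha)+O(\alpha)\), while \(\ell(\xi)=(1-y)h(\alpha)+O(\alpha)\).

Since \(\alpha=o(h(\alpha))\), the equation \(\nu=2\ell\) forces \(\xi^*/\alpha\to2/3\). As \(3\ell(\xi^*)=(\nu+\ell)(\xi^*)\), \eqref{eq:sum1} gives
\[
R^*(\alpha)=\tfrac23h(\alpha)-\tfrac23h(\tfrac13)\,\alpha+o(\alpha).
\]
For the upper bound, take the optimal \(\omega\) and put \(\xi=\omega(1-\omega)\). Then \(h(\omega)=h(\xi)+o(\alpha)\), and the equation \(2h(\omega)=\ell(\xi)\) forces \(\xi/\alpha\to1/3\). As \(3h(\omega)=h(\omega)+\ell(\xi)\), \eqref{eq:sum2} gives
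\[
R_{\mathrm E}(\alpha)=\tfrac23h(\alpha)-\tfrac13h(\tfrac13)\,\alpha+o(\alpha).
\]
Together with Theorems~\ref{thm:main} and~\ref{thm:upper}, these expansions prove the following.

\begin{theorem}\label{thm:sparse}
As \(\alpha\to0\), we have \(r(\alpha)=\frac23h(\alpha)-c(\alpha)\,\alpha\), where
\[
\tfrac13h(\tfrac13)-o(1)\le c(\alpha)\le\tfrac23h(\tfrac13)+o(1).
\]
The two constants are \(0.3060\ldots\) and \(0.6121\ldots\).
\end{theorem}

We now expand the other bounds in the same way. Since \(\xi_0/\alpha\to1/2\), \eqref{eq:sum1} gives \(R_{\mathrm{rc}}(\alpha)=\frac23h(\alpha)-\frac23\alpha+o(\alpha)\).

In our notation, the bound \(\rho(\alpha)\) of \cite[Theorem~VI.1]{DF} is given by
\[
\rho(\alpha)=h(\beta)=h(\alpha)-\tfrac12\ell(\xi),\qquad
\xi=\frac{\alpha(1-\alpha)-\beta(1-\beta)}{1+2\sqrt{\beta(1-\beta)}},\qquad0\le\beta\le\alpha .
\]
Here \(\alpha-\xi=\beta+O(\alpha^{3/2})\), so \(\ell(\xi)=h(\beta)+o(\alpha)\) and \(\rho(\alpha)=\frac23h(\alpha)+o(\alpha)\). Thus \(R_{\mathrm E}(\alpha)<\rho(\alpha)\) for all sufficiently small \(\alpha\).

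Finally, \(\xi^\circ/\alpha\to1/3\) and \(h(1/3)=h(2/3)\), so \eqref{eq:sum1} gives \(R^\circ(\alpha)=R^*(\alpha)+o(\alpha)\). By Proposition~\ref{prop:thin}, any improvement of the linear term in our lower bound would therefore produce constant-weight codes above the Gilbert--Varshamov bound.

\subsection{Numerical evaluation}

\begin{table}[t]
\centering
\caption{Bounds on the rate of binary constant-weight codes, to three decimals. The row \(R^\circ\) refers to \(g\)-thin codes as \(g\to\infty\); all other rows bound \(r(\alpha)\).}
\label{tab:numerics}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccccc@{}}
\toprule
 & \(\alpha=0.02\) & \(0.05\) & \(0.1\) & \(0.2\) & \(0.4\)\\
\midrule
Upper bound \(\rho\) \cite{DF} & 0.091 & 0.180 & 0.288 & 0.431 & 0.563\\
Upper bound \(R_{\mathrm E}\) (Theorem~\ref{thm:upper}) & \textbf{0.088} & \textbf{0.176} & \textbf{0.284} & \textbf{0.428} & 0.563\\
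\midrule
Thin codes, \(R^\circ\) (Proposition~\ref{prop:thin}) & 0.084 & 0.167 & 0.268 & 0.404 & 0.533\\
\midrule
Lower bound \(R^*\) (Theorem~\ref{thm:main}) & \textbf{0.082} & \textbf{0.161} & \textbf{0.255} & \textbf{0.375} & \textbf{0.486}\\
Random choice, \(R_{\mathrm{rc}}\) & 0.081 & 0.159 & 0.250 & 0.365 & 0.462\\
Square-root rate \(h(\alpha)/2\) \cite{KSS} & 0.071 & 0.143 & 0.234 & 0.361 & 0.485\\
Construction of Sima et al.\ \cite{Sima} & 0.056 & 0.108 & 0.166 & 0.232 & 0.259\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:numerics} lists the bounds at five of the weights tabulated in \cite{Sima}. The new upper bound is the smaller one in the first four columns. At \(\alpha=0.4\) it is weaker than \(\rho\), by about \(2\cdot10^{-4}\). The new lower bound is the largest lower bound on \(r(\alpha)\) in every column. At \(\alpha=0.1\), for example, the interval \([0.166,0.288]\) given by \cite{Sima,DF} narrows to approximately \([0.255,0.284]\).

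\begin{thebibliography}{99}

\bibitem{Lindstrom69}
B.~Lindstr\"om, ``Determination of two vectors from the sum,'' \emph{J. Combin. Theory}, vol.~6, pp.~402--407, 1969.

\bibitem{CLZ}
G.~Cohen, S.~Litsyn, and G.~Z\'emor, ``Binary \(B_2\)-sequences: a new upper bound,'' \emph{J. Combin. Theory Ser. A}, vol.~94, pp.~152--155, 2001.

\bibitem{Sima}
J.~Sima, Y.-H.~Li, I.~Shomorony, and O.~Milenkovic, ``On constant-weight binary \(B_2\)-sequences,'' arXiv:2303.12990, 2023.

\bibitem{DF}
S.~Della Fiore, ``Sharper upper bounds for \(q\)-ary and constant-weight \(B_2\) codes,'' arXiv:2603.27639, 2026.

\bibitem{KSS}
J.~Koml\'os, M.~Sulyok, and E.~Szemer\'edi, ``Linear problems in combinatorial number theory,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~26, pp.~113--121, 1975.

\bibitem{Gu}
Y.~Gu, ``Zero-error communication over adder MAC,'' arXiv:1809.07364, 2018.

\bibitem{DFD}
S.~Della Fiore and M.~Dalai, ``A note on \(\bar2\)-separable codes and \(B_2\) codes,'' \emph{Discrete Math.}, vol.~345, 112751, 2022.

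\bibitem{Abbott}
H.~L.~Abbott, ``Sidon sets,'' \emph{Canad. Math. Bull.}, vol.~33, pp.~335--341, 1990.

\bibitem{KLRS}
Y.~Kohayakawa, S.~J.~Lee, V.~R\"odl, and W.~Samotij, ``The number of Sidon sets and the maximum size of Sidon sets contained in a sparse random set of integers,'' \emph{Random Structures Algorithms}, vol.~46, pp.~1--25, 2015.

\bibitem{FF}
P.~Frankl and Z.~F\"uredi, ``Union-free families of sets and equations over fields,'' \emph{J. Number Theory}, vol.~23, pp.~210--218, 1986.

\bibitem{ET}
P.~Erd\H os and P.~Tur\'an, ``On a problem of Sidon in additive number theory, and on some related problems,'' \emph{J. London Math. Soc.}, vol.~16, pp.~212--215, 1941.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{GaoGe}
F.~Gao and G.~Ge, ``New bounds on separable codes for multimedia fingerprinting,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~5257--5262, 2014.

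\bibitem{QWG}
B.~Qian, X.~Wang, and G.~Ge, ``Improved lower bounds for secure codes and related structures,'' arXiv:2108.07987, 2021.

\bibitem{MS}
F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\end{thebibliography}

\end{document}
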